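# Margin-Optimal Reductions for Contextual Apple Tasting with Log-Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual apple tasting, the label of an item is seen only if the item is accepted. Known reductions to online log-loss regression guarantee regret $O(\sqrt{T\,\mathrm{Reg}_{\mathrm{KL}}(T)})$, where $\mathrm{Reg}_{\mathrm{KL}}$ is the regret of the regression oracle. We make two contributions. First, we introduce LogCascade-AT, which uses the same oracle but pays for its regret only at an effective sample size determined by the unknown margins. Its bound is never worse in order. When $\mathrm{Reg}_{\mathrm{KL}}(n)=O(n^\beta)$ with $0<\beta<1$, it lowers the rate from $T^{(1+\beta)/2}$ to $T^{1/(2-\beta)}$ under a gap, and by a polynomial factor under every Tsybakov margin condition. With online gradient descent, $T^{3/4}$ becomes $T^{2/3}$. Second, we prove that the new bound is optimal among black-box reductions up to a universal constant. This holds for every margin profile, every loss matrix, and every concave oracle bound above a polylogarithmic floor and below the trivial regime.

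## 1 Introduction

A sequential decision maker often has to pay for the data it learns from. Apple tasting [Helmbold et al., 2000] is the simplest model of this situation. Accepting an item reveals its label, while rejecting it reveals nothing. A learner must therefore accept some items that it believes to be bad, or it may never discover that it is wrong.

We study the contextual version, in which a regression model predicts the label. Two applications illustrate the regime of interest.

**LLM cascading.** A router learns whether a large model would have changed an answer only by calling that model. Its features are high-dimensional, so a natural predictor is trained by gradient descent, with regret of order $\sqrt n$ after $n$ updates. Yet many queries are clearly easy or clearly hard.

**Lending.** Repayment is observed only for approved loans. Default probabilities may be hard to estimate precisely, although few applicants lie near the break-even point.

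For such problems, LogCB-AT [Anonymous, 2026, Theorem 3] guarantees regret $O(\sqrt{T\,\mathrm{Reg}_{\mathrm{KL}}(T)})$. With a $\sqrt n$-regret oracle this is $T^{3/4}$, however easy the decisions are. The gap-dependent theorem in that paper concerns a different algorithm and a finite-dimensional logistic model. We determine how much margins help when the regression oracle is the only available tool.

First, we develop LogCascade-AT, which arranges $O(\log T)$ copies of the oracle in a chain. Each copy has a limited update budget, and it hands a round to the next copy when its prediction is too close to the decision threshold. Second, we prove a matching lower bound. It applies even to reductions that clone the oracle, rewind it, or train it on invented labels.

## 2 Problem Setting and Preliminaries

In round $t\in[T]$ the environment chooses a context $x_t\in\mathcal X$, possibly as a function of the past. The learner picks $a_t=0$ (Reject) or $a_t=1$ (Accept). A label $y_t\in\{0,1\}$ is then drawn, and it is shown only if $a_t=1$.

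**Assumption 1** (Realizability). *For some $f^\star\in\mathcal F\subseteq(\mathcal X\to[0,1])$, the label $y_t$ is Bernoulli with mean $y_t^\star=f^\star(x_t)$, conditionally on the past, on $x_t$, and on the learner's randomization.*

The losses are

| | $y=0$ | $y=1$ |
|---|---|---|
| $a=0$ | $0$ | $\ell_{01}$ |
| $a=1$ | $\ell_{10}$ | $\ell_{11}$ |

with entries in $[0,1]$, $c_0:=\ell_{10}>0$ and $c_1:=\ell_{01}-\ell_{11}>0$. Put
$$C=c_0+c_1,\qquad \alpha=c_0/C,\qquad v=\alpha(1-\alpha),\qquad u_t=y_t^\star-\alpha .$$
Rejecting costs $C(y_t-\alpha)$ more than accepting, so $a_t^\star=\mathbb 1\{u_t>0\}$ is optimal. The regret and the pseudo-regret are
$$R(T)=C\sum_{t=1}^T(a_t^\star-a_t)(y_t-\alpha),\qquad \bar R(T)=C\sum_{t=1}^T|u_t|\,\mathbb 1\{a_t\ne a_t^\star\}.$$
They have the same expectation, and both are at most $CT$.

The *margin* of round $t$ is $m_t=\min\{|u_t|,v/2\}$. We write $m_{(1)}\le\dots\le m_{(T)}$ for the sorted margins, and $\mathcal D$ for the set of powers of two in $[1,T]$. Unless stated otherwise, $O(\cdot)$ hides only universal constants.

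## 3 Related work

Helmbold et al. [2000] introduced apple tasting, and Raman et al. [2024] characterized its rates for binary hypothesis classes. Reductions to online regression rest on inverse gap weighting [Abe and Long, 1999, Foster and Rakhlin, 2020]. Zhang et al. [2023] treated apple tasting with a square-loss oracle, and Anonymous [2026] did so with a log-loss oracle. Balagopalan et al. [2026] extended the approach to finite partial monitoring games. These three works are the closest to ours. All evaluate the oracle's regret at the full horizon, and their oracle-based bounds do not depend on margins.

Margin-dependent guarantees are known when the learner can inspect $\mathcal F$. Foster et al. [2021b] and Sekhari et al. [2023] optimize over version spaces and pay for a disagreement coefficient or an eluder dimension. Foster and Krishnamurthy [2018] prove margin bounds, including a $T^{2/3}$ rate for linear classes, by a non-constructive minimax argument. We need neither access to $\mathcal F$ nor a further complexity measure. Our Tsybakov condition is a sequential form of the one in Audibert and Tsybakov [2007].

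Several ingredients are borrowed. Sampling with probability inversely proportional to the predicted margin appears in Cesa-Bianchi et al. [2006]. Sending undecided rounds to a finer stage is the principle behind SupLinRel [Auer, 2002] and margin-based active learning [Balcan et al., 2007]. We convert log-loss regret to prediction error as in Foster and Krishnamurthy [2021] and Foster et al. [2021a]. Our hard instances hide rare good items among bad ones, an idea that goes back to Helmbold et al. [2000]. To our knowledge, the budgeted cascade, its regret formula and the matching oracle construction are new.

## 4 Cascade-based algorithm: LogCascade-AT

We use the oracle of LogCB-AT. Let $\ell_{\log}(\hat y,y)=-y\log\hat y-(1-y)\log(1-\hat y)$.

**Assumption 2** (Log-loss oracle). *On every sequence of $n\le T$ examples, the predictions of a fresh copy of the oracle satisfy*
$$\sum_{j=1}^n\ell_{\log}(\hat y_j,y_j)-\inf_{f\in\mathcal F}\sum_{j=1}^n\ell_{\log}(f(x_j),y_j)\le \mathrm{Reg}_{\mathrm{KL}}(n).$$

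Call a function on $[0,\infty)$ *regular* if it is nonnegative, continuous, nondecreasing and concave. We take $\mathrm{Reg}_{\mathrm{KL}}$ to be regular. This loses nothing relative to LogCB-AT, since the constant bound $\mathrm{Reg}_{\mathrm{KL}}(T)$ is always available. Every regular $G$ satisfies
$$G(an)\le aG(n)\qquad(a\ge1).\tag{1}$$

Fix $\delta\in(0,1)$ and set $L=\log(8/\delta)$, $K=64$ and $G(n)=\mathrm{Reg}_{\mathrm{KL}}(n)+L$. Level $i=0,1,\dots$ of the cascade has an error budget, an update budget and an initial epoch length:
$$G_i=2^iG(L),\qquad n_i=\max\{n\in[0,T]:G(n)\le G_i\},\qquad l_i=\lceil T/32^i\rceil .$$
Each level divides the rounds that reach it into epochs $e=0,1,\dots$ of $N=\min\{T,2^el_i\}$ arrivals. An epoch uses a fresh copy of the oracle and the parameters
$$\lambda=K\sqrt{vG_i/N},\qquad \tau=\lambda\max\{1,N/n_i\}.\tag{2}$$

---

**Algorithm 1** LogCascade-AT

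For $t=1,\dots,T$:

1. Observe $x_t$. Visit levels $i=0,1,\dots$ until one proposes an action $b_t$. With $N,\lambda,\tau$ taken from its current epoch, level $i$ acts as follows.
   - **Default mode** ($\lambda>v/4$). Propose $b_t=\mathbb 1\{\alpha\le1/2\}$.
   - **Skip mode** ($\lambda\le v/4<\tau$). Pass the round to level $i+1$.
   - **Active mode** ($\tau\le v/4$). Obtain the prediction $\hat y$ at $x_t$ and let $w=\hat y-\alpha$. Request the label with probability $q=\lambda/\max\{\tau,|w|\}$. Whether or not a request is made, pass the round if $|w|\le\tau$ and $N>n_i$. Otherwise propose $b_t=\mathbb 1\{w>0\}$.
2. If some level made a request, play $a_t=1$ and update exactly the requesting copies with $(x_t,y_t)$. Otherwise play $a_t=b_t$ and make no update.

---

By (1), $n_i\ge\min\{T,2^iL\}$. A level passes a round only when $N>n_i$, which is impossible once $n_i=T$. Each round therefore uses at most $\log_2T+2$ predictions, and at most as many updates.

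**Regret within a level.** An epoch requests at most $n_i$ labels in expectation, so its oracle has regret $O(G_i)$ however long the epoch lasts. Requests and wrong proposals then cost $O(C\sqrt{vNG_i})$.

**Traffic between levels.** Apart from a small fraction of the epoch, only rounds with margin at most $2\tau$ are passed. Hence either the traffic drops sharply at the next level, which more than offsets the doubling of $G_i$, or the instance has many small margins. The following quantity accounts for the second case.

**Definition 1.** For a regular $G$ and $N\in\mathcal D$, the *effective sample size* is
$$\nu_N=\max\{n\in[0,N]:\ n^2m_{(N)}^2\le vN\,G(n)\}.$$
We call any $n$ in this set *feasible* for $N$, and we define
$$\Phi_G(m)=\sum_{N\in\mathcal D}\sqrt{vN\,G(\nu_N)} .$$

**Theorem 1** (LogCascade-AT regret bound). *Under Assumptions 1 and 2, with probability at least $1-\delta$,*
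$$\max\{R(T),\bar R(T)\}=O\big(C\,\Phi_G(m)+CL\big),$$
*where $m$ is the realized margin sequence.*

**Remark.** Since $\nu_N\le T$ and $\sum_{j\ge0}2^{-j/2}<4$, we always have $C\Phi_G(m)\le4\sqrt{c_0c_1T\,G(T)}$. Also $\min\{L,T\}\le\sqrt{TL}$. Theorem 1 therefore implies the LogCB-AT bound on every instance. Its leading term scales with $\sqrt{c_0c_1}$ rather than $c_0+c_1$.

**Corollary 1** (Polynomial improvement). *Let $\mathrm{Reg}_{\mathrm{KL}}(n)=An^\beta+A_0$ with $A>0$, $A_0\ge0$ and $0<\beta<1$. Put $H=A_0+L$. The following hold on the event of Theorem 1.*

*(a) If $|u_t|\ge\Delta$ for all $t$, where $0<\Delta\le v/2$, then*
$$R(T)=O\Big(C\big(vAT/\Delta^\beta\big)^{1/(2-\beta)}+C\sqrt{vTH}+CL\Big).$$

*(b) Suppose that, for some $s,D_0>0$, we have $\#\{t:|u_t|\le\varepsilon\}\le D_0(T\varepsilon^s+\log T)$ for all $\varepsilon>0$. Then, with constants depending on $A,\beta,s,D_0$ and the losses,*
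$$R(T)=O\Big(T^{\frac{1+\beta}{2+(1-\beta)\min\{s,\beta\}}}\,(\log T)^{\mathbb 1\{s=\beta\}}+\sqrt{TH}\Big).$$

The algorithm is not given $\Delta$, $s$ or $D_0$. For i.i.d. contexts with $\mathbb P(|u_t|\le\varepsilon)=O(\varepsilon^s)$, the hypothesis of (b) holds with high probability, by Chernoff bounds at dyadic values of $\varepsilon$. Appendix A proves Theorem 1 and Corollary 1.

## 5 Lower bound for oracle-based algorithms

A *$Q$-update reduction* is a randomized learner that accesses $\mathcal F$ only through the oracle. It may create and clone copies of the oracle and ask for predictions without limit. It makes at most $Q$ updates in total, each with an arbitrary pair in $\mathcal X\times\{0,1\}$. It may know $T$, the losses, $\mathrm{Reg}_{\mathrm{KL}}$ and the margin profile, and its running time is unrestricted.

**Theorem 2** (Matching lower bound). *There is a universal $c>0$ with the following property. Fix any loss matrix, $T\ge2$, $Q\ge1$, and a profile $0\le\underline m_1\le\dots\le\underline m_T\le v/2$. Let $G$ be regular, with*
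$$G(0)\ge c^{-1}\log T\,\log(QT),\qquad G(T)\le vT/8 .$$
*For every $Q$-update reduction there are a fixed context sequence, a class $\mathcal F\ni f^\star$ with $m_t\ge\underline m_t$ for all $t$, and a deterministic oracle with regret at most $G(n)$ for all $n$, such that*
$$\mathbb E[R(T)]\ge c\,C\,\Phi_G(\underline m).$$

The condition on $G(T)$ excludes a trivial regime, since the default action alone has pseudo-regret at most $2CvT$.

**Corollary 2.** *If also $Q\ge T(\log_2T+2)$, the minimax expected regret of $Q$-update reductions, over all such instances and oracles, is $\Theta(C\,\Phi_G(\underline m))$. LogCascade-AT attains it without knowing $\underline m$.*

In particular, the powers of $T$ in Corollary 1, and its logarithm at $s=\beta$, are optimal for reductions with polynomially many updates when $A_0$ is a large enough multiple of $\log^2T$. Appendix B gives the proofs.

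**Comparison of LogCB-AT and LogCascade-AT.** For $\mathrm{Reg}_{\mathrm{KL}}(n)\asymp n^\beta$, the guarantees are as follows.

| Margins | LogCB-AT | LogCascade-AT |
|---|---|---|
| arbitrary | $T^{(1+\beta)/2}$ | $T^{(1+\beta)/2}$ |
| Tsybakov, $0<s<\beta$ | $T^{(1+\beta)/2}$ | $T^{(1+\beta)/(2+s(1-\beta))}$ |
| Tsybakov, $s=\beta$ | $T^{(1+\beta)/2}$ | $T^{1/(2-\beta)}\log T$ |
| Tsybakov with $s>\beta$, or a gap | $T^{(1+\beta)/2}$ | $T^{1/(2-\beta)}$ |

For oracles with logarithmic regret, both algorithms have exponent $1/2$. Theorem 2 concerns black-box access only. A learner that exploits the structure of a particular class can do better, as LogCBPSide-AT [Anonymous, 2026] does in low dimension.

## 6 Example: dimension-free logistic models

Let $f^\star(x)=1/(1+e^{-x^\top\theta^\star})$ on $\mathbb R^d$, with $\|x\|_2\le1$ and $\|\theta^\star\|_2\le B$. The log-loss is convex and $1$-Lipschitz in $\theta$. Projected online gradient descent therefore satisfies Assumption 2 with $\mathrm{Reg}_{\mathrm{KL}}(n)=O(B\sqrt n)$ [Zinkevich, 2003].

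Fix the losses and $\delta$, and let $B\ge1$. With this oracle, LogCB-AT guarantees $O(\sqrt B\,T^{3/4})$. Under a gap $\Delta$, LogCascade-AT guarantees
$$O\big((BT)^{2/3}\Delta^{-1/3}\big)$$
in $O(d\log T)$ time per round. The regret does not depend on $d$ and has no factor exponential in $B$. The rate $T^{2/3}$ persists without a gap whenever $s>1/2$. This covers i.i.d. contexts for which $f^\star(x)$ has a bounded density.

## 7 Conclusion

We replaced $\sqrt{T\,\mathrm{Reg}_{\mathrm{KL}}(T)}$ by a margin-dependent quantity and showed that it is the minimax regret of black-box reductions, up to a universal constant. The improvement comes from limiting how much each copy of the oracle is trained. Our constants are large, and we have not tested the algorithm empirically. Sharpening them, and extending the cascade to other partial monitoring games, are natural next steps.

# Appendix

## A LogCascade-AT Regret Analysis

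Write $\mathbb E_t$ for expectation given the past, $x_t$ and the oracles' predictions in round $t$. The levels visited, the request probabilities and $b_t$ are all determined under this conditioning.

### A.1 Prediction error

For $p,\hat p\in[0,1]$, let $h(p,\hat p)=1-\sqrt{p\hat p}-\sqrt{(1-p)(1-\hat p)}$ be the squared Hellinger distance.

**Lemma 1.** *Let $p=\alpha+u$, $\hat p=\alpha+w$ and $h=h(p,\hat p)$.*

*(a) If $uw<0$, then $|uw|\le10vh$.*

*(b) If $0<\tau\le v$ and $|u|>2\max\{\tau,|w|\}$, then $|u|\tau\le40vh$.*

*Proof.* In both cases $p\ne\hat p$, so $\bar p=(p+\hat p)/2$ lies in $(0,1)$. Apply $(\sqrt a-\sqrt b)^2\ge(a-b)^2/(2a+2b)$ to both terms of
$$2h=(\sqrt p-\sqrt{\hat p})^2+(\sqrt{1-p}-\sqrt{1-\hat p})^2 .$$
Since $z(1-z)$ is $1$-Lipschitz on $[0,1]$, this gives
$$h\ge\frac{(u-w)^2}{8\bar p(1-\bar p)}\ge\frac{(u-w)^2}{8v+4|u+w|}.\tag{3}$$

(a) Let $D=|u|+|w|=|u-w|\ge|u+w|$. One of $|u|,|w|$ is at most $\alpha$ and the other is at most $1-\alpha$, so the smaller is at most $2v$. Thus $|uw|\le\min\{D^2/4,\,2vD\}$, and $|uw|(8v+4D)\le10vD^2$. Now use (3).

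(b) Here $|u-w|\ge|u|/2$ and $|u+w|\le3|u|/2$. By (3),
$$\frac h{|u|}\ge\frac{|u|}{32v+24|u|}\ge\frac{2\tau}{32v+48\tau}\ge\frac{\tau}{40v}.\qquad\square$$

**Lemma 2.** *There is an event $\mathcal G$ of probability at least $1-4e^{-L}$ on which every active epoch of every level $i$ satisfies $\sum_tq_th_t\le3G_i$. Here the sum runs over the rounds of the epoch, and $h_t=h(y_t^\star,\hat y_t)$.*

*Proof.* Fix a level $i$ and an epoch index $e$. Let $z_t$ indicate a request by this epoch, and set $q_t=z_t=0$ outside it. Let $d_t=\ell_{\log}(\hat y_t,y_t)-\ell_{\log}(y_t^\star,y_t)$. The request is drawn before the label, so
$$\mathbb E_te^{-z_td_t/2}=1-q_th_t\le e^{-q_th_t},\qquad \mathbb E_te^{z_t}\le e^{2q_t}.$$
Let $Z=\sum_tz_t$. Apply Markov's inequality to the two resulting supermartingales, and use Assumption 2. With probability at least $1-2e^{-2^iL}$,
$$\sum_tq_th_t\le\tfrac12\mathrm{Reg}_{\mathrm{KL}}(Z)+2^iL,\qquad Z\le2\sum_tq_t+2^iL .$$
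By (2), $\sum_tq_t\le N\lambda/\tau\le n_i$. If $n_i<T$, then $n_i\ge2^iL$, so $Z\le3n_i$. If $n_i=T$, this bound is trivial. By (1) and $2^iL\le G_i$, we obtain $\sum_tq_th_t\le\frac32G_i+G_i$.

Epoch $e$ can start only if $(2^e-1)l_i<T$, which forces $e\le5i$. Since $L\ge2$, the total failure probability is at most $\sum_{i\ge0}2(5i+1)e^{-2^iL}\le4e^{-L}$. $\square$

### A.2 Regret decomposition

Let $X_t=|u_t|\mathbb 1\{a_t\ne a_t^\star\}$. We charge each level visited in round $t$ as follows:

- $2v$ in default mode;
- $0$ in skip mode;
- $q|u_t|+|u_t|\,\mathbb 1\{|w|>\tau,\ u_tw<0\}$ in active mode.

The charges of round $t$ sum to at least $\mathbb E_tX_t$. Indeed, the terms $q|u_t|$ cover the event that a request is made. Without a request, the proposal is played. A wrong default proposal has $|u_t|\le\min\{\alpha,1-\alpha\}\le2v$. An active level that proposes with $|w|\le\tau$ has $\tau=\lambda$ and $q=1$, so it makes a request. Any other wrong proposal with $u_t\ne0$ is covered by the indicator.

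**Lemma 3.** *On $\mathcal G$, an epoch of level $i$ with planned length $N$*

*(a) has total charge at most $8K\sqrt{vNG_i}$, and*

*(b) passes at most $60N/K^2$ rounds with $m_t>2\tau$.*

*Proof.* In default mode the charge is at most $2vN<8\lambda N=8K\sqrt{vNG_i}$, and nothing is passed. In skip mode the charge is zero, and $m_t\le v/2<2\tau$ for all $t$.

Consider active mode. If $|u_t|\le2\max\{\tau,|w|\}$, then $q_t|u_t|\le2\lambda$. Otherwise Lemma 1(b) gives $q_t|u_t|\le40vq_th_t/\tau\le40vq_th_t/\lambda$. If $|w|>\tau$ and $u_tw<0$, Lemma 1(a) gives $|u_t|\le10vh_t/|w|=10vq_th_t/\lambda$. By Lemma 2, the total charge is at most
$$2\lambda N+150vG_i/\lambda=(2K+150/K)\sqrt{vNG_i},$$
which proves (a).

A passed round with $m_t>2\tau$ has $|w|\le\tau$ and $q_t=\lambda/\tau$. Lemma 1(b) gives $h_t\ge\tau^2/(20v)$, so
$$q_th_t\ge\frac{\lambda^2}{20v}=\frac{K^2G_i}{20N}.$$
Lemma 2 now yields (b). $\square$

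Let $J$ be the deepest level ever reached, and let $P_i$ be the number of rounds that reach level $i$. Set
$$N_i=P_i+l_i,\qquad \rho_i=\sqrt{vN_iG_i}.$$
If epoch $e$ of level $i$ starts, then $(2^e-1)l_i<P_i$, so $2^el_i\le N_i$. The planned lengths of the started epochs are thus at most $N_i$. They sum to at most $2N_i$, and their square roots sum to at most $4\sqrt{N_i}$. On $\mathcal G$, Lemma 3(a) gives
$$\sum_{t=1}^T\mathbb E_tX_t\le32K\sum_{i=0}^J\rho_i .\tag{4}$$

**Lemma 4.** *If $T\ge2L$, then $\sum_{i=0}^J\rho_i=O(\Phi_G(m))$ on $\mathcal G$.*

*Proof.* **Level 0.** The largest $N\in\mathcal D$ exceeds $T/2\ge L$. The value $n=L$ is feasible for it, because $L^2v^2/4\le vNG(L)$. Since $N_0=2T$, we get $\rho_0\le2\Phi_G(m)$.

**Traffic.** Fix $i<J$. Level $i$ passed a round, so one of its epochs has $N>n_i$ and $\lambda\le v/4$. The first inequality gives $n_i<\min\{T,N_i\}$, and hence $G(n_i)=G_i$ by continuity. The second gives $N_i\ge16K^2G_i/v\ge64K^2$.

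Every epoch of level $i$ that passes a round has
$$\tau=K\sqrt{vNG_i}/n_i\le\tau_i:=K\rho_i/n_i .$$
Let $M_i=\#\{t:m_t\le2\tau_i\}$. Lemma 3(b) and $l_{i+1}\le l_i/32+1$ imply
$$N_{i+1}\le M_i+\Big(\frac{120}{K^2}+\frac1{32}+\frac1{64K^2}\Big)N_i\le M_i+\frac{N_i}{16}.\tag{5}$$

Call $i<J$ *heavy* if $N_{i+1}\ge N_i/8$. If $i$ is not heavy, then $\rho_{i+1}\le\rho_i/2$. In all cases $N_{i+1}\le N_i$, so $\rho_{i+1}\le\sqrt2\rho_i$. Summing and rearranging,
$$\sum_{i=0}^J\rho_i\le2\rho_0+2\sqrt2\sum_{i\text{ heavy}}\rho_i .\tag{6}$$

**Heavy levels.** If $i$ is heavy, (5) gives $M_i\ge N_i/16$. Let $N(i)$ be the power of two in $(N_i/32,N_i/16]$. Then $1\le N(i)\le M_i\le T$, so $N(i)\in\mathcal D$ and $m_{(N(i))}\le2\tau_i$.

Put $\Lambda=128K^2$ and $n=n_i/\Lambda\le N(i)$. By (1), $G(n)\ge G_i/\Lambda$. Therefore
$$n^2m_{(N(i))}^2\le\frac{4K^2vN_iG_i}{\Lambda^2}\le\frac{vN(i)G_i}{\Lambda}\le vN(i)\,G(n).$$
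So $n$ is feasible for $N(i)$, and $G_i\le\Lambda G(\nu_{N(i)})$. Since the $G_i$ double, each $N\in\mathcal D$ satisfies
$$\sum_{i\text{ heavy}:\,N(i)=N}\rho_i\le\sqrt{32vN}\sum_{i:\,G_i\le\Lambda G(\nu_N)}\sqrt{G_i}\le4\sqrt{32\Lambda}\,\sqrt{vNG(\nu_N)} .$$
Sum over $N$ and substitute into (6). $\square$

### A.3 Proof of Theorem 1

If $T<2L$, both regrets are at most $2CL$. Assume $T\ge2L$.

Since $X_t\in[0,1]$, we have $\mathbb E_te^{X_t}\le e^{2\mathbb E_tX_t}$. Hence $\sum_tX_t\le2\sum_t\mathbb E_tX_t+L$ with probability at least $1-e^{-L}$. Together with (4) and Lemma 4, this bounds $\bar R(T)=C\sum_tX_t$.

Next, $R(T)=\bar R(T)+C\sum_t\xi_t$, where $\xi_t=(a_t^\star-a_t)(y_t-y_t^\star)$. Given everything before $y_t$ is drawn, $\xi_t$ is centered, is bounded by $1$ in absolute value, and has variance at most $v+X_t$. Use $e^x\le1+x+x^2$ for $|x|\le1$, and take $\eta=\min\{1,\sqrt{L/(vT)}\}$. With probability at least $1-e^{-L}$,
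$$\sum_t\xi_t\le\eta\Big(vT+\sum_tX_t\Big)+\frac L\eta\le\sum_tX_t+2\sqrt{vTL}+L .$$
Finally, $\Phi_G(m)\ge\sqrt{vTL/2}$. The total failure probability is at most $6e^{-L}\le\delta$. $\square$

### A.4 Proof of Corollary 1

For the function $An^\beta$, the effective sample size is $\min\{N,(vAN/m_{(N)}^2)^{1/(2-\beta)}\}$, with $1/0=\infty$. The corresponding term of $\Phi$ is
$$\zeta_N=\min\Big\{\sqrt{vA}\,N^{(1+\beta)/2},\ \big(vAN/m_{(N)}^\beta\big)^{1/(2-\beta)}\Big\}.$$
For $G(n)=An^\beta+H$, we claim that
$$\zeta_N\le\sqrt{vNG(\nu_N)}\le2\zeta_N+\sqrt{2vNH}.\tag{7}$$
The left inequality follows from monotonicity in $G$. The right one is immediate if $A\nu_N^\beta\le H$. Otherwise $G(\nu_N)\le2A\nu_N^\beta$, so $\nu_N$ is feasible under the function $2An^\beta$, and doubling $A$ at most doubles $\zeta_N$.

Part (a) follows by inserting $m_{(N)}\ge\Delta$ and summing geometric series.

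For (b), the terms $\zeta_N$ with $N<2D_0\log T$ sum to $O(\log T)$. For larger $N$, the hypothesis gives $m_{(N)}\ge\min\{v/2,(N/(2D_0T))^{1/s}\}$. Up to constants, $\zeta_N$ is then at most
$$\min\Big\{N^{(1+\beta)/2},\ \big(N^{1-\beta/s}\,T^{\beta/s}\big)^{1/(2-\beta)}\Big\}.\tag{8}$$
The two expressions cross at $N^\circ=T^{2/(2+s(1-\beta))}$. The first is the smaller one below $N^\circ$, and it grows geometrically along $\mathcal D$. There are three cases for the second.

- If $s>\beta$, it grows geometrically, and (8) sums to $\Theta(T^{1/(2-\beta)})$.
- If $s=\beta$, it is constant, and (8) sums to $\Theta(T^{1/(2-\beta)}\log T)$.
- If $s<\beta$, it decays geometrically, and (8) sums to $\Theta((N^\circ)^{(1+\beta)/2})$.

The additive $L$ is absorbed because $R(T)\le CT$ and $\min\{L,T\}\le\sqrt{TH}$. $\square$

## B Lower Bound Analysis

In this appendix $G$ is the function in Theorem 2, $\nu_N$ is computed from $\underline m$, and $\phi_N=\sqrt{vNG(\nu_N)}$. Let $L_0=2\log(15Q)$. For small enough $c$, the hypothesis on $G(0)$ gives
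$$G(0)\ge10^4,\qquad G(0)\ge2|\mathcal D|(L_0+\log3).\tag{9}$$

The oracle we construct knows $f^\star$, but it predicts from the prior until it has spent a regret allowance. We show that a learner cannot exhaust this allowance without tasting many items.

### B.1 The instances

**Lemma 5.** *There is a set $\mathcal K\subseteq\mathcal D$ such that:*

*(a) $\sum_{N\in\mathcal K}\phi_N\ge\Phi_G(\underline m)/24$;*

*(b) the integers $\lfloor\log_2G(\nu_N)\rfloor$ for $N\in\mathcal K$ are distinct;*

*(c) for $N\in\mathcal K$, we have $\Delta_N:=\phi_N/\nu_N\in[\underline m_N,v/2]$ and $\nu_N\ge16G(0)$.*

*Proof.* Call $N\in\mathcal D$ *admissible* if $vN\ge4G(N)$. By (1), admissibility passes to larger $N$. The largest element of $\mathcal D$ is admissible, and $1$ is not.

Let $N_*$ be the smallest admissible value and put $n=N_*/2$. Since $vn<4G(n)$, we have $n^2v^2/4\le vN_*G(n)$, so $n$ is feasible for $N_*$. Hence
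$$\sum_{N<N_*}\phi_N\le4\sqrt{vnG(n)}\le3\phi_{N_*}.$$
The admissible terms thus make up at least a quarter of $\Phi_G(\underline m)$. Group them by $\lfloor\log_2G(\nu_N)\rfloor$, and let $\mathcal K$ contain the largest $N$ in each group. A group sums to at most $4\sqrt2<6$ times its retained term. This proves (a) and (b).

Feasibility of $\nu_N$ gives $\Delta_N\ge\underline m_N$. If $\nu_N<N$, equality holds by continuity, so $\Delta_N\le v/2$. If $\nu_N=N$, then $\Delta_N=\sqrt{vG(N)/N}\le v/2$ by admissibility. Finally,
$$\nu_N\ge2\phi_N/v\ge2\sqrt{NG(0)/v}\ge4G(0)/v\ge16G(0).\qquad\square$$

Take $\mathcal X=[T]$ and $x_t=t$. For $N\in\mathcal K$, define the block $\mathcal B_N=\{N/2+1,\dots,N\}$. For $t\in\mathcal B_N$, draw independent bits $S_t$ with mean $\pi_N=\nu_N/(1000N)$, and set
$$f^\star(t)=\alpha+(2S_t-1)\Delta_N .$$
Outside the blocks, set $f^\star(t)=\alpha+v/2$. Let $\mathcal F=\{f^\star\}$, which the reduction sees only through the oracle. Lemma 5(c) gives $m_t\ge\underline m_t$ for all $t$. We also record the identity
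$$\pi_N\Delta_N^2/v=G(\nu_N)/(1000\nu_N).\tag{10}$$

Write $p_0(1)=\alpha$ and $p_0(0)=1-\alpha$. For either value of $S_t$, label $y$ has probability in $[p_0(y)/2,\,3p_0(y)/2]$. Let $\bar\alpha=\min\{\alpha,1-\alpha\}$, and designate a label with $p_0(y)=\bar\alpha$ as *rare*.

Give label $y$ the *weight* $\omega(y)=v/p_0(y)^2$. The rare label has weight at most $1/\bar\alpha$, and the other has weight at most $1$. Moreover, $\mathbb E\,\omega(y_t)\le\frac32v\big(\frac1\alpha+\frac1{1-\alpha}\big)=\frac32$.

### B.2 The oracle

Let $\sigma$ be a list of examples with contexts in $\mathcal B_N$, with repetitions allowed. We use three likelihoods for its labels:

- $P_S(\sigma)$ is the product likelihood under $f^\star$.
- $\bar P(\sigma)$ is the prior expectation of $P_S(\sigma)$.
- $P^\circ(\sigma)$ is the product likelihood that always gives the rare label probability $\min\{3\bar\alpha,1/2\}$.

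Let $M=(\bar P+P^\circ)/2$ and $\Gamma_N(n)=G(\nu_N)\min\{1,n/\nu_N\}$. We say that $\sigma$ *raises an alarm* if
$$\log\frac{P_S(\sigma)}{M(\sigma)}>\frac{\Gamma_N(|\sigma|)}8+L_0 .$$

To predict at $x\in\mathcal B_N$, the oracle extracts the sublist $\sigma_N$ of its training examples with contexts in $\mathcal B_N$. If some prefix of $\sigma_N$, including $\sigma_N$ itself, raises an alarm, it outputs $f^\star(x)$. Otherwise it outputs $M(\sigma_N,(x,1))/M(\sigma_N)$. Outside the blocks it outputs $f^\star(x)$.

**Lemma 6.** *For every $S$, this oracle has regret at most $G(n)$ on every list of $n$ examples.*

*Proof.* Up to the first alarm, the regret within block $N$ telescopes to $\log(P_S/M)$. After the alarm it stays constant. Each conditional probability of $M$ is an average of numbers that are at least $p_0(y)/2$, so one example adds at most $\log3$. The regret within the block is therefore at most $\Gamma_N(|\sigma_N|)/8+L_0+\log3$.

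By Lemma 5(b), the blocks with $\nu_N\le n$ satisfy $\sum G(\nu_N)\le3G(n)$. For the remaining blocks, (1) gives $\Gamma_N(|\sigma_N|)\le|\sigma_N|G(n)/n$, and these terms sum to at most $G(n)$. By (9), the total regret is at most $4G(n)/8+G(0)/2\le G(n)$. $\square$

From now on we fix $N\in\mathcal K$ and drop it from the subscripts.

**Lemma 7.** *Suppose that $(S_t)_{t\in\mathcal B}$ follows the posterior given labels $(y_t)_{t\in U}$, where $U\subseteq\mathcal B$ and $\sum_{t\in U}\omega(y_t)\le\nu$. Then any fixed list $\sigma$ with contexts in $\mathcal B$ raises an alarm with probability at most $1/(10Q)$.*

*Proof.* Let $\sigma$ have $n$ entries, of which $j$ carry the rare label.

**Case 1: $j>6\bar\alpha n$.** Then $\bar\alpha<1/6$. Using $1-x\ge4^{-x}$ on $[0,1/2]$,
$$P^\circ(\sigma)\ge(3\bar\alpha)^j2^{-6\bar\alpha n}\ge(3\bar\alpha/2)^j\ge P_S(\sigma).$$
Hence $P_S/M\le2$, and there is no alarm.

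**Case 2: $j\le6\bar\alpha n$.** The labels in $\sigma$ then have total weight at most $7n$. Both $P_S$ and $\bar P$ factor over contexts, so
$$\sqrt{P_S(\sigma)/\bar P(\sigma)}=\prod_{t\in\mathcal B}g_t(S_t),$$
where $g_t^2$ is the likelihood ratio of the entries with context $t$. Under the prior, $g_t$ has second moment $1$ and hence mean at most $1$. The posterior is a product measure, so we bound the posterior mean of each factor.

If $t\notin U$, this mean is at most $1$. Suppose next that $t\in U$ but $(t,y_t)$ does not occur in $\sigma$. Every entry with context $t$ then has the opposite label. Observing $y_t$ moves mass toward the value of $S_t$ at which $g_t$ is smaller or equal, so the mean is again at most $1$.

For the remaining $t$, Cauchy–Schwarz bounds the mean by $\sqrt{1+\chi_t^2}$, where $\chi_t^2$ is the chi-square divergence of the posterior of $S_t$ from its prior. The prior probability of the label $y_t$ is at least $p_0(y_t)/2$, so
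$$\chi_t^2\le\frac{\pi(1-\pi)(2\Delta)^2}{(p_0(y_t)/2)^2}\le\frac{16\pi\Delta^2}{v}\,\omega(y_t).$$
These pairs $(t,y_t)$ were observed and also occur in $\sigma$. Their total weight is thus at most $\min\{\nu,7n\}$. By (10),
$$\mathbb E\sqrt{P_S(\sigma)/\bar P(\sigma)}\le e^{0.056\,\Gamma(n)} .$$
An alarm implies $\sqrt{P_S/\bar P}>2^{-1/2}e^{\Gamma(n)/16+L_0/2}$. By Markov's inequality, its probability is at most $\sqrt2e^{-L_0/2}\le1/(10Q)$. $\square$

### B.3 Regret within a block

**Lemma 8.** *Averaged over $S$, the expected pseudo-regret on $\mathcal B$ is at least $C\phi/12000$.*

*Proof.* Draw $S$, all labels and the learner's random seed in advance. Define the *silent run* from the same variables, but with the alarm of block $\mathcal B$ disabled. Condition on the seed and on all $(S_t,y_t)$ with $t\notin\mathcal B$.

In the silent run, everything the learner sees is a function of the labels it has tasted in $\mathcal B$. This has two consequences. First, at every update, $(S_t)_{t\in\mathcal B}$ follows the product posterior given those labels, and the updated list is determined by them. Second, $(S_t,y_t)$ is independent of $a_t$ and of all earlier pairs. The pairs on the successive accepted rounds of $\mathcal B$ therefore form an initial segment of an i.i.d. sequence, which we extend by independent copies. The same holds for the rejected rounds.

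Let $k=\lfloor\nu/15\rfloor$. Stop the silent run as soon as it chooses Accept for the $k$-th time in $\mathcal B$, or after round $N$ if that never happens. Consider four bad events.

1. The first $k$ labels of the accepted sequence have total weight above $\nu$. By Markov's inequality, this has probability at most $1.5k/\nu\le0.1$.
2. Before the stop, some update is made while the weight tasted in $\mathcal B$ is at most $\nu$, and its resulting sublist in $\mathcal B$ raises an alarm. By Lemma 7 and a union bound over the $Q$ updates, this has probability at most $0.1$.
3. More than half of the first $k$ accepted pairs have $S_t=1$. By Markov's inequality, this has probability at most $2\pi\le0.002$.
4. Fewer than $\pi N/8$ of the first $N/4$ rejected pairs have $S_t=1$. By Chebyshev's inequality, Lemma 5(c) and (9), this has probability at most $16/(\pi N)=16000/\nu\le0.1$.

With probability at least $0.69$, none of these occurs. Every nonempty prefix of a copy's training list was created by some update. Excluding events 1 and 2 therefore ensures that the real and silent runs coincide up to the stop.

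If the run makes $k$ acceptances in $\mathcal B$, at least $k/2$ of them are wrong. Otherwise it makes at least $N/2-k\ge N/4$ rejections, and at least $\pi N/8$ of them are wrong. In either case the real run takes at least $\nu/8000$ wrong actions in $\mathcal B$. Each costs $C\Delta$, and $\nu\Delta=\phi$. The claim follows since $0.69/8000\ge1/12000$. $\square$

### B.4 Proofs of Theorem 2 and Corollary 2

Sum Lemma 8 over the disjoint blocks and apply Lemma 5(a). Averaged over $S$,
$$\mathbb E[R(T)]=\mathbb E[\bar R(T)]\ge C\,\Phi_G(\underline m)/288000 .$$
Some fixed $S$ attains at least this value, and its oracle is valid by Lemma 6. This proves Theorem 2.

For Corollary 2, run Algorithm 1 with $\mathrm{Reg}_{\mathrm{KL}}=G$ and $\delta=1/T$. It makes at most $Q$ updates, and $L\le G(0)$ by (9). The quantity $\Phi$ is nondecreasing in $G$ and nonincreasing in the margins, so $\Phi_{G+L}(m)\le\Phi_{2G}(\underline m)$.

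If $n$ is feasible under $2G$, then $n/2$ is feasible under $G$ by (1), and $2G(n)\le4G(n/2)$. Hence $\Phi_{2G}\le2\Phi_G$. Finally,
$$L+1\le2G(0)\le\sqrt{vTG(0)/2}\le\Phi_G(\underline m).$$
Theorem 1 and $R(T)\le CT$ now give $\mathbb E[R(T)]=O(C\Phi_G(\underline m))$. $\square$

To see that the rates of Corollary 1 are tight, take $\underline m_t=\Delta$ or $\underline m_t=\frac v2(t/T)^{1/s}$. The latter profile implies the hypothesis of part (b) with $D_0=(2/v)^s$, and it makes $\zeta_N$ equal to (8) up to constants. The left inequality of (7) then gives the matching lower bounds.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- Anonymous. Efficient algorithms for contextual apple tasting with log-loss. Manuscript, 2026.
- J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2):608–633, 2007.
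- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- K. Balagopalan, H. Qin, K.-S. Jun, and C. Zhang. Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804, 2026.
- M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. *COLT*, 2007.
- N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *JMLR*, 2006.
- D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021a.
- D. Foster and A. Krishnamurthy. Contextual bandits with surrogate losses: Margin bounds and efficient algorithms. *NeurIPS*, 2018.
- D. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
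- D. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*, 2021b.
- D. Helmbold, N. Littlestone, and P. Long. Apple tasting. *Information and Computation*, 161(2):85–139, 2000.
- V. Raman, U. Subedi, A. Raman, and A. Tewari. Apple tasting: Combinatorial dimensions and minimax rates. *COLT*, 2024.
- A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Selective sampling and imitation learning via online regression. arXiv:2307.04998, 2023.
- M. Zhang, Y. Zhang, O. Vrousgou, H. Luo, and P. Mineiro. Practical contextual bandits with feedback graphs. *NeurIPS*, 2023.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
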